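# A Sharp Refresh Threshold for Loss Spikes Near Shampoo's Edge-of-Stability Orbits on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo is usually run with a stale preconditioner that is recomputed every $f$ steps. Nam and Ahn (2026) argue that staleness destabilizes training and that damping counteracts it. Their bounds assume bounded gradients, so they cannot say when the iterates become unstable. We study this question on quadratic losses, for Shampoo with a constant step size and no momentum.

With exact gradients, fresh and stale Shampoo share a family of period-two steady orbits. For each such orbit whose preconditioned Hessian has simple top eigenvalue $2$, we compute a critical period $f_*$. Let the averaging coefficient $\beta$ be close to one. If $f<f_*$, all nearby trajectories converge to the orbit. If $f>f_*$, almost every nearby trajectory has a loss spike of relative height $\Omega(1/(1-\beta))$. For original Shampoo with negligible damping, period three already produces spikes.

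Damping that protects all such orbits leaves a preconditioner of condition number $1+O(1/f)$. Dropping the gradients between refreshes from the statistics makes them all locally stable at any damping, using memory $O(f^2)$. This order is optimal among fixed averaging rules. In an idealized one-sided model with noise covariance proportional to the Hessian, we also show that enough noise removes the instability.

## 1 Introduction

The inverse matrix roots in Shampoo (Gupta et al., 2018) are expensive, so implementations reuse them for many steps (Anil et al., 2020). This reuse has been linked to divergence (Eschenhagen et al., 2025) and, in the related SOAP optimizer, to loss spikes at large batch sizes (Khona et al., 2026).

Nam and Ahn (2026) propose damping as the remedy and build the adaptive method FOAM on that idea. They bound the gap between fresh and stale inverse $p$-th roots by a multiple of $(1-\beta^f)\epsilon^{-(p+1)/p}$, where $\epsilon$ is the damping. This bound and their regret bound take the size of the gradients as given. During a spike, however, the preconditioner itself makes the gradients grow. Their analysis therefore leaves open which periods destabilize the iterates, and how much damping prevents it.

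We analyze the feedback between gradients and preconditioner directly. Throughout, the loss is a positive definite quadratic, the step size is constant, and there is no momentum. Our main objects are *edge orbits*: period-two steady states of exact-gradient Shampoo at which the preconditioned Hessian has simple top eigenvalue $2$. The Hessian need not be a Kronecker product or commute with the preconditioner.

**Contributions.**

- **A nonlinear threshold.** Each edge orbit has an explicit critical period. For $\beta$ near one, it separates local convergence from almost-everywhere spikes of height $\Omega(1/(1-\beta))$ (Theorem 5.1). The spikes grow as the drift factor $1-\beta^f$ shrinks.
- **The cost of damping.** For $\beta^f\ge1/2$, we find the exact damping that stabilizes an edge orbit for every Hessian. For original Shampoo it is about $f-2$ times the *largest* eigenvalue of the Kronecker factors (Theorem 5.2). On a $2\times2$ example with a fixed period, no eigenvalue control that treats the two factors alike stabilizes the steady orbit (Theorem 5.3).
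- **The role of noise.** We consider one-sided Shampoo with expected statistics and noise covariance proportional to the Hessian. For every Hessian, its steady state is stable when the signal-to-noise ratio is below $2/(1-\beta^f)$. For $f\ge3$ and $\beta\ge1/2$, it is unstable once noise and damping are small (Theorem 5.4).
- **A remedy with nearly optimal memory.** Averaging only the gradients seen at refresh steps makes every edge orbit locally stable, with memory $O(f^2)$. Every fixed averaging rule with this property needs memory $\Omega(f^2)$ (Theorems 6.1 and 6.2).

## 2 Related Work

**Stale preconditioners.** The closest work is Nam and Ahn (2026), whose fixed-period model we use. Feinberg et al. (2023) bound the regret of AdaGrad with skipped updates. Li and Lin (2026) prove a convergence rate for SOAP with arbitrary orthogonal bases. These are upper bounds and do not locate an instability. Eschenhagen et al. (2025) study grafting and eigenvalue correction as remedies.

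**Adaptive methods at the edge of stability.** Cohen et al. (2022, 2025) document and model this regime. Bock and Weiß (2019) exhibit two-cycles of Adam. Fong and Yang (2026) treat rank-one quadratics, and Regis and Chewi (2026) analyze a continuous model. Loh et al. (2026) show that RMSProp on quadratics has period-two orbits above a step-size threshold, and that under spectral assumptions they attract near that threshold. Bai et al. (2026) attribute Adam's spikes to a slowly responding second moment. These works concern diagonal or scalar preconditioners updated at every step.

**Tools.** The leading part of our energy function has the form of the conserved quantity in the self-stabilization model of Damian et al. (2023). The convex program in Appendix F is a log-barrier relative of the stationary-preconditioner program of Cohen et al. (2025). We also use classical ideas from control: Chetaev functions, Popov multipliers, and the conformal-mapping approach to gain margins (Tannenbaum, 1980).

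## 3 Preliminary

**Notations.** Matrices carry the Frobenius inner product and norm $|\cdot|$. The spectral norm is $\|\cdot\|_2$, and $N^+$ is the pseudoinverse of $N$. The loss is $\mathcal L(W)=\frac12\langle W,\mathcal HW\rangle$, where $\mathcal H$ is any positive definite operator on $\mathbb R^{m\times n}$. The gradient is $G=\mathcal HW$.

**Shampoo.** Fix $\eta,\epsilon>0$, $\beta\in(0,1)$ and $p\in\{2,4\}$. Original Shampoo has $p=4$. For statistics $s=(L,R)$, set
$$\mathcal P(s)Y=\eta\,(L+\epsilon I)^{-1/p}\,Y\,(R+\epsilon I)^{-1/p}.$$

**Stale update.** The statistics are exponential averages updated at every step, and $\mathcal P$ is recomputed every $f$ steps. Starting from $W_0=W$, the state $(W,s)$ at one refresh determines the state $(W_f,s')$ at the next:
$$W_{j+1}=W_j-\mathcal P(s)G_j,\qquad s'=bs+(1-b)\sum_{j=1}^f w_j\,(G_jG_j^\top,\;G_j^\top G_j).\tag{1}$$
Here $b=\beta^f$ and $w_j=(1-\beta)\beta^{f-j}/(1-b)$. Each refresh includes the current gradient, so $f=1$ is fresh Shampoo. The *lag* is
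$$\tau=\sum_{j=1}^f w_j(f-j)\le\frac{f-1}2,$$
and $\tau\to(f-1)/2$ as $\beta\to1$.

## 4 Theoretical Objectives: Stability and Spikes

### 4.1 Objective 1: Stability of the Steady State

A *steady orbit* is given by a gradient $G_*=\mathcal HW_*\ne0$ with
$$\mathcal H\mathcal P_*G_*=2G_*,\qquad \mathcal P_*=\mathcal P(s_*),\qquad s_*=(G_*G_*^\top,G_*^\top G_*).$$
The iterates alternate between $\pm W_*$, while the loss and statistics stay constant. This solves (1) for all $f$ and $\beta$, and the gap between the fresh and stale preconditioners is zero along it.

It is an *edge orbit* if $2$ is the largest eigenvalue of $\mathcal H\mathcal P_*$ and is simple. We call a steady state *stable* if the linearization of (1) has spectral radius below one, and *unstable* if the radius exceeds one.

**Proposition 4.1 (Existence).**

(a) If $\eta\lambda_1(\mathcal H)>2\epsilon^{2/p}$, a steady orbit exists. If also $\eta\lambda_2(\mathcal H)<2\epsilon^{2/p}$, every steady orbit is an edge orbit.

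(b) For any $\eta$ and $\epsilon$, every $G_*\neq0$ is an edge orbit of some Hessian. Edge orbits persist under small changes of $\mathcal H$.

(c) If $\mathcal H\mathcal P_*$ has an eigenvalue above $2$, the orbit is unstable for $\beta$ near one, even when $f=1$.

The proof is in Appendix C. Apart from ties at the top eigenvalue, edge orbits are thus the only steady orbits at which fresh Shampoo can be stable for $\beta$ near one.

### 4.2 Objective 2: Height of Spikes

A linear instability could end in a small, harmless oscillation. We therefore also bound $\sup_t\mathcal L(W_t)/\mathcal L(W_*)$ along the nonlinear dynamics. "Almost every" refers to Lebesgue measure on the states $(W,L,R)$.

## 5 Staleness Instability and the Limits of $\epsilon$

The mechanism is visible for a scalar parameter. Let $x$ and $y$ be the relative perturbations of $|G|$ and $\sqrt L$. One window maps them to
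$$x'=x-\gamma fy,\qquad y'=by+(1-b)(x'+\gamma\tau y),\qquad \gamma=\frac8p\,\frac{G_*^2}{G_*^2+\epsilon}.$$
The determinant is $1+(1-b)(\gamma\tau-1)$. Forgetting contracts the perturbation and lag expands it. Both effects are proportional to $1-b$, so slow drift does not help.

### 5.1 The Critical Period

Fix an edge orbit with compact singular value decomposition $G_*=\sum_i\sigma_iu_iv_i^\top$, and put $\theta_i=\sigma_i^2/(\sigma_i^2+\epsilon)$. Define
$$N=2I-\mathcal H^{1/2}\mathcal P_*\mathcal H^{1/2},\qquad e=\frac{\mathcal H^{-1/2}G_*}{|\mathcal H^{-1/2}G_*|},\qquad q=\frac4p\,\frac{\mathcal H^{1/2}\mathcal P_*\sum_i\theta_i\sigma_iu_iv_i^\top}{|\mathcal H^{-1/2}G_*|}.$$
With $\kappa=\langle e,q\rangle>0$, the critical period is
$$f_*=1+\frac2\kappa+\frac{2\langle q,N^+q\rangle}{\kappa^2}.$$

**Theorem 5.1 (Spike threshold).** Fix $\mathcal H,\eta,\epsilon,p$, an edge orbit, and a period $f\ne f_*$. There are $c,C>0$, $\beta_0<1$ and a neighborhood $\mathcal N$ of $(W_*,s_*)$ such that the following holds for every $\beta\in(\beta_0,1)$.

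(i) If $f<f_*$, every trajectory starting in $\mathcal N$ converges to the orbit. If it starts at distance $D$ from $(W_*,s_*)$, its loss never exceeds $C\big(1+D^2/(1-\beta)\big)\mathcal L(W_*)$.

(ii) If $f>f_*$, then for almost every initial state, each refresh at which the state lies in $\mathcal N$ is followed by a step with
$$\mathcal L(W_t)\ \ge\ \frac{c}{1-\beta}\,\mathcal L(W_*).$$

Moreover, if $g$ is the smallest positive eigenvalue of $N$ (with $g=\infty$ for a scalar parameter), then
$$1+\frac p4\Big(1+\frac\epsilon{\sigma_{\max}^2}\Big)\ \le\ f_*\ \le\ 1+\frac p4\Big(1+\frac\epsilon{\sigma_{\min}^2}\Big)+\frac2g\Big(\frac\epsilon{\sigma_{\min}^2}\Big)^2.\tag{2}$$

The proof is in Appendix D.

**Short periods already fail.** If $\epsilon\ll\sigma_{\min}^2\min(1,\sqrt g)$, then $f_*$ is just above $1+p/4$. The first period that produces spikes is then $3$ for $p=4$ and $2$ for $p=2$.

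**The spike does not depend on the perturbation.** In (i), large transients require a correspondingly large initial error. In (ii), the same height is reached however close to the orbit the trajectory starts.

### 5.2 Fixed Damping

The next result needs no limit in $\beta$.

**Theorem 5.2 (Damping threshold).** Let $\beta^f\ge1/2$. For every Hessian, an edge orbit is stable if
$$\epsilon>\Big(\frac{8\tau}p-1\Big)\sigma_{\max}^2.\tag{3}$$
If $G_*$ satisfies the reverse strict inequality, it is an unstable edge orbit of some Hessian. If in addition its nonzero singular values are equal, it is unstable for every Hessian of which it is an edge orbit.

The proof is in Appendix C.

**Safe damping removes the preconditioner.** When $8\tau>p$, condition (3) bounds the condition number of $\mathcal P_*$ by
$$\big(1+\sigma_{\max}^2/\epsilon\big)^{2/p}<\big(1-p/(8\tau)\big)^{-2/p}=1+O(1/f).$$
For long periods, the method is then close to gradient descent at the orbit.

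### 5.3 Adaptive Damping

One might hope to keep the damping small by adapting it. Adaptive damping, grafting and factorwise eigenvalue correction all change eigenvalues in a stale eigenbasis. We allow any such change, provided it is the same on both sides of a symmetric problem.

**Theorem 5.3 (Limit of eigenvalue control).** Let $G_*=\operatorname{diag}(\sigma_1,\sigma_2)$ with $\sigma_1>\sigma_2>0$. Let $\mathcal H=2\mathcal P_*^{-1}$, and suppose $\epsilon<(8\tau/p-1)\sigma_2^2$. Consider the updates
$$W_{t+1}=W_t-\eta P_tG_tP_t,$$
where $P_t\succ0$ commutes with the value of $L$ at the last refresh, and refreshes occur every $f$ steps. There is a neighborhood of the steady orbit with the following property. Some initial states arbitrarily close to the orbit, with $W=W^\top$ and $L=R$, leave the neighborhood for every choice of the sequence $(P_t)$.

The proof is in Appendix E. Fresh Shampoo with $\beta\ge1/2$ is stable at this orbit. The growing mode is a rotation of the eigenbasis, which eigenvalues do not affect to first order. A large eigengap gives no protection.

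FOAM also skips refreshes, so it falls outside this class. It performs none while its error proxy is small. If it stores the statistics $(1-\delta)s_*$, a trajectory from $W_*$ therefore grows until the proxy reaches its tolerance. We do not analyze what FOAM does after that.

### 5.4 Gradient Noise

Now let $G_t=\mathcal HW_t+\Xi_t$, with independent centered noise of covariance $\varsigma\mathcal H$. The level $\varsigma>0$ models the inverse batch size. *Idealized one-sided Shampoo* takes the step $\eta(L+\epsilon I)^{-1/2}G_t$ and averages $\mathbb E[G_tG_t^\top]$ into $L$, with the weights and refresh times of (1). Its state is $L$ together with the second moment of $W$.

At a steady state, let $\Sigma$ be the second moment of $\mathcal H^{1/2}W$. Put $\mathsf{snr}=\|\Sigma\|_2/\varsigma$ and $\theta=\|L\|_2/(\|L\|_2+\epsilon)$.

**Theorem 5.4 (Noise).** For every $\mathcal H$, this model has a unique steady state, which does not depend on $f$ or $\beta$.

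(a) It is stable if $\theta\,\mathsf{snr}\,(1-\beta^f)<2$. It is also stable if $\beta^f\ge1/2$ and $2\theta\tau<1$.

(b) If $f\ge3$ and $\beta\ge1/2$, it is unstable for all sufficiently small $\varsigma$ and $\epsilon$.

(c) For a scalar parameter with $\mathsf{snr}\ge1$, it is unstable if
$$\Big(\frac{\mathsf{snr}-1}{\mathsf{snr}+1}\Big)^{2f}\big(1+(1-\beta^f)(2\theta\tau-1)\big)>1.$$

The proof is in Appendix F.

**Staleness is a large-batch problem in this model.** If $\mathsf{snr}\le2$, every period is stable. For $\theta\approx1$ and $1\ll f\ll(1-\beta)^{-1/2}$, part (c) gives instability beyond $\mathsf{snr}\,(1-\beta^f)\approx4$. The first condition in (a) is therefore within a factor of about two of the worst case.

## 6 Proposed Method: Sampled Update

### 6.1 Removing the Lag

The instability comes from the lag $\tau$, and the lag can be removed without changing the period.

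> **Sampled update.** At each refresh, set $s\leftarrow bs+(1-b)(GG^\top,G^\top G)$ using the current gradient only, and recompute $\mathcal P(s)$. Leave $s$ unchanged between refreshes.

This is (1) with $w_f=1$ and a free $b\in(0,1)$, so $\tau=0$. It has the same steady orbits and the same number of eigendecompositions as the stale update. Updating statistics infrequently is a known way to save computation (Grosse and Martens, 2016). Our contribution is the stability guarantee.

**Theorem 6.1 (Stability at any damping).** If $b\ge(4f-p)/(4f+p)$, the sampled update is stable at every edge orbit, for all $\mathcal H$, $\eta$ and $\epsilon$. If $b\ge(f-1)/(f+1)$, it is stable in the model of Section 5.4 at every noise level. For every fixed $f$ and $b$ near one, the conclusion of Theorem 5.1(i) also holds, with $b$ in place of $\beta$.

### 6.2 Optimality of the Memory

A *fixed averaging rule* uses the statistics $\sum_{j\ge0}\omega_j(G_{t-j}G_{t-j}^\top,\,G_{t-j}^\top G_{t-j})$ at each refresh time $t$, for fixed probability weights $\omega_j$. Its *memory* is $\sum_jj\omega_j$. The sampled update has memory $fb/(1-b)$, so Theorem 6.1 applies from memory $f(4f-p)/(2p)$ upward.

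**Theorem 6.2 (Memory lower bound).** Fix $p,\eta,\epsilon,f$ and a fixed averaging rule. Suppose that, for every scalar quadratic with a steady orbit, the linearization at that orbit has no exponentially growing solution. Then the memory is at least $f(2f-p)/(2p)$.

Both proofs are in Appendix G. The two bounds differ by a factor tending to two. Among fixed averaging rules, the longest period that is always stable therefore scales as the square root of the memory.

## 7 Worked Example

Take $p=4$ and the values $(\beta,f)=(0.995,20)$ from the ViT experiments of Nam and Ahn (2026). Those runs also use momentum and grafting, so the figures below describe only our models.

- The lag is $\tau\approx9.33$, and (3) requires $\epsilon>17.7\,\sigma_{\max}^2$. The preconditioner then has condition number below $1.03$.
- The noisy model is stable at any damping if $\mathsf{snr}\le20$.
- The sampled update with $b=19/21$ is stable at any damping. Its memory is $190$ steps, compared with $199$ for the usual average.

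## 8 Conclusion

On quadratics, staleness alone can turn a stable edge orbit of Shampoo into a source of large loss spikes, and the critical period can be computed exactly. Damping does suppress the instability, as Nam and Ahn proposed, but the amount needed for every Hessian removes almost all preconditioning. Removing the lag from the statistics restores local stability at no extra cost per step.

# Supplementary

## A Limitations and Future Works

- The results concern quadratics without momentum, and we report no experiments.
- Theorems 5.1 and 5.2 need an edge orbit, which may not exist when several directions reach the edge together. Theorem 5.4 covers every Hessian, but only for the idealized one-sided model.
- The stability statements are local. Theorem 5.1(ii) bounds the spike height only from below.
- With stochastic gradients, the sampled update has noisier statistics. The idealized model does not capture this cost.

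## B Technical Lemmas

Write $h=1-b$ and $X_t=(-1)^t\mathcal H^{-1/2}G_t/|\mathcal H^{-1/2}G_*|$. Then $|X_t|^2=\mathcal L(W_t)/\mathcal L(W_*)$. Let $B(X)=(GG^\top,G^\top G)$, which is quadratic in $X$, and let $M(s)=\mathcal H^{1/2}\mathcal P(s)\mathcal H^{1/2}-I$. Equation (1) becomes
$$X'=M(s)^fX,\qquad s'=bs+h\sum_jw_jB(M(s)^jX),\tag{4}$$
with fixed point $(e,s_*)$. Put
$$M=M(s_*)=I-N,\qquad \mathcal B=DB(e),\qquad \mathcal C\dot s=-DM(s_*)[\dot s]\,e,\qquad K=\mathcal C\mathcal B.$$

The linearization of (4) is $x_{j+1}=Mx_j-\mathcal C\dot s$ and $\dot s'=b\dot s+h\mathcal B\sum_jw_jx_j$. An eigenvector with eigenvalue $z\ne b$ has $\dot s=\mathcal By$, where $y=\frac h{z-b}\sum_jw_jx_j$. Apart from $b$, the eigenvalues are therefore those of the *loop*
$$x_0=x,\qquad x_{j+1}=Mx_j-Ky,\qquad x'=x_f,\qquad y'=by+h\sum_{j=1}^fw_jx_j.\tag{5}$$

**Lemma B.1 (Feedback operator).** At any steady orbit, $K$ is symmetric, $Ke=q$, and $0\preceq K\preceq\frac\gamma2(I+M)$ with $\gamma=\frac8p\theta_{\max}$. The upper bound is attained in some direction.

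*Proof.* We have $K=\mathcal H^{1/2}\mathcal K\mathcal H^{1/2}$, where $\mathcal KY=-D\mathcal P(s_*)[\dot s]\,G_*$ and $\dot s=(YG_*^\top+G_*Y^\top,\;Y^\top G_*+G_*^\top Y)$.

Work in singular bases of $G_*$, padding the $\sigma_i$ with zeros. Let $c_i=(\sigma_i^2+\epsilon)^{-1/p}$ and $d_{ij}=(c_j-c_i)/(\sigma_i^2-\sigma_j^2)>0$, extended by continuity. The Daleckii–Kreĭn formula gives
$$(\mathcal KY)_{ij}=\eta d_{ij}\big[(c_i\sigma_i^2+c_j\sigma_j^2)Y_{ij}+(c_i+c_j)\sigma_i\sigma_jY_{ji}\big].$$
If the entry $Y_{ji}$ does not exist, then $\sigma_i\sigma_j=0$.

So $\mathcal K$ is symmetric. On the entries $\{ij,ji\}$ its eigenvalues are among
$$k^\pm_{ij}=\eta d_{ij}(\sigma_i\pm\sigma_j)(c_i\sigma_i\pm c_j\sigma_j),$$
while $\mathcal P_*$ acts there as $\eta c_ic_j$. Since $c_i\sigma_i$ increases with $\sigma_i$, we have $0\le k^-_{ij}\le k^+_{ij}$.

Keep the $c_i$ and $d_{ij}$ fixed, and replace each $\sigma_i$ by $\sqrt{\sigma_i^2+\epsilon}$ in $k^+_{ij}$. For both $p=2$ and $p=4$ the result simplifies to $\frac4p\eta c_ic_j$. As $\sigma_i=\sqrt{\theta_i}\sqrt{\sigma_i^2+\epsilon}$,
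$$\tfrac4p\min(\theta_i,\theta_j)\ \le\ \frac{k^+_{ij}}{\eta c_ic_j}\ \le\ \tfrac4p\max(\theta_i,\theta_j).\tag{6}$$
Hence $\mathcal K\preceq\frac\gamma2\mathcal P_*$. Taking $i=j$ gives $Ke=q$ and the case of equality. ∎

**Lemma B.2 (Stability of the loop).** Let $M$ and $K$ be any symmetric operators with $-I\prec M\preceq I$, $K\succeq0$ and $I-M+K\succ0$. Use the stale or the sampled weights. The loop (5) has spectral radius below one in either of these cases:

(a) $K\preceq\frac\gamma2(I+M)$ for some $\gamma>0$ with $\gamma\tau<1$ and $\gamma fh<2(1+b)$.

(b) $K\preceq\bar K$ for some $\bar K\succ0$ commuting with $M$, where $\bar K\prec I+M$ and $h\bar K\prec I-M$.

*Proof.* **Step 1. (A scalar equation.)** For $\mu\in(-1,1]$ set
$$\nu=\mu^f,\qquad S_j=\sum_{i<j}\mu^i>0,\qquad S=S_f,\qquad \bar S=\sum_jw_jS_j,\qquad \bar\mu=\sum_jw_j\mu^j.$$
Then $S\bar\mu=S-(1-\nu)\bar S$. Define
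$$T(z)=\bar S+\frac{S\bar\mu}{z-\nu}=\frac{\bar Sz+S-\bar S}{z-\nu}=\frac1{1-\mu}\Big(1-\bar\mu\,\frac{z-1}{z-\nu}\Big),$$
where the last form requires $\mu<1$.

Suppose $(x,y)$ is an eigenvector with $|z|\ge1$. If $z=1$, then $(I-M)x+Ky=0$. All $x_j$ then equal $x$, so $y=x$, which contradicts $I-M+K\succ0$.

So $z\neq1$. Put $u=Ky$. Solving (5) gives $(z-b)y=-hT(z)u$, with $T$ evaluated at $M$. Here $u\ne0$, since otherwise $x=y=0$.

In case (a), take $\bar K=\frac\gamma2(I+M)$. In both cases $u^*\bar K^{-1}u\le y^*Ky$. Choose a common eigenbasis of $M$ and $\bar K$, with eigenvalues $(\mu_i,k_i)$, and let $\pi_i=|u_i|^2/(k_i\,y^*Ky)$. Taking the inner product with $u$ gives
$$z-b+h\sum_i\pi_ik_iT_i(z)=0,\qquad \pi_i\ge0,\qquad \sum_i\pi_i\le1.\tag{7}$$

**Step 2. (Three inequalities for (a).)** Let $k=\frac\gamma2(1+\mu)$. First, since $(1-\mu^j)(1-\mu^{f-j})\ge0$,
$$(1+\mu)S=1+\nu+\sum_{j=1}^{f-1}(\mu^j+\mu^{f-j})\le f(1+\nu).\tag{8}$$

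Second, $T(-1)=(2\bar S-S)/(1+\nu)$ satisfies $kT(-1)\le\gamma f/2$. If $\bar S\le S$, this follows from (8). Otherwise $\mu<0$ and $f\ge2$. Then $S_j\le1$ and $1+\nu\ge1+\mu$, so $kT(-1)\le\gamma$.

Third, $\bar\mu>0$ implies $S-\bar S\le(\tau/f)S$. This is trivial for the sampled weights. For $\mu\ge0$ it follows from $S_j\ge(j/f)S$. For $\mu<0$ and the stale weights,
$$\bar\mu=\nu\,\frac{1-(\beta/\mu)^f}{(1-\beta/\mu)\sum_{i<f}\beta^i}.$$
This is negative for odd $f$. For even $f$ it is at most $\nu$, so $S-\bar S=(\bar\mu-\nu)/(1-\mu)\le0$.

**Step 3. (Proof of (a).)** By Step 2, $c_0=1+b-h\sum_i\pi_ik_iT_i(-1)>0$. Hence $z\ne-1$. Dividing (7) by $z+1$ gives
$$1-\frac{c_0}{z+1}+h\sum_i\frac{\pi_ik_i\,(S\bar\mu)_i}{(1+\nu_i)(z-\nu_i)}=0.$$
For $|z|\ge1$ we have $\operatorname{Re}\frac1{z+1}\le\frac12$ and $-\frac1{1+\nu}\le\operatorname{Re}\frac1{z-\nu}\le\frac1{1-\nu}$. The real part of the left side is therefore at least $\frac h2(1-\sum_i\pi_ik_i\psi_i)$, with $\psi$ as follows.

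If $\bar\mu\le0$, then $\psi=-T(-1)-\frac{2S\bar\mu}{1-\nu^2}=-\frac1{1-\mu}<0$. If $\bar\mu>0$, then Step 2 and $2\tau/f\le1$ give
$$\psi=-T(-1)+\frac{2S\bar\mu}{(1+\nu)^2}=\frac{4(S-\bar S)-(1-\nu)S}{(1+\nu)^2}\le\frac{2\tau}f\,\frac S{1+\nu}.$$
By (8), $k\psi\le\gamma\tau<1$. The real part is thus positive, a contradiction.

**Step 4. (Proof of (b).)** Divide (7) by $z$. It suffices to show that $\operatorname{Re}(1-b/z+hkT/z)>0$ for each pair $(\mu,k)$.

For $\mu<0$, use $|\bar\mu|\le|\mu|$ and $\big|\frac{z-1}{z-\nu}\big|\le\frac2{1+\nu}\le\frac2{1+\mu}$. These give $|T|\le1/(1+\mu)$, so $|kT|<1$, which is enough.

For $\mu\ge0$, write $hkT/z=cF$, where
$$c=\frac{hk}{1-\mu}<1,\qquad F=\frac{(1-\nu)(1-\Theta+\Theta/z)}{z-\nu},\qquad \Theta=1-\frac{\bar S}S\in[0,\tfrac12].$$
Clearly $\operatorname{Re}F\ge-1$. On $|z|=1$, put $t=1-\operatorname{Re}z$ and $\rho=\nu+\Theta(1-\nu)$. Then
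$$|z-\nu|^2(t+\operatorname{Re}F)=2\rho t^2-(\rho+2\Theta)(1-\nu)t+(1-\nu)^2.$$
This is nonnegative because $(\rho+2\Theta)^2\le6\rho$. The minimum principle gives $\operatorname{Re}F\ge-\operatorname{Re}(1-1/z)$ for all $|z|\ge1$. Averaging the two lower bounds with weights $1-b$ and $b$ yields $\operatorname{Re}F\ge-\operatorname{Re}(1-b/z)$. Since $c<1$, the claim follows. ∎

We will also use the following computation. If $M$ and $K$ have a common eigenvector with eigenvalues $(\mu,k)$, then (5) has an invariant plane on which its determinant is
$$b\mu^f+hk(S-\bar S).\tag{9}$$
For $\mu=1$ this equals $1+h(k\tau-1)$.

**Lemma B.3 (Robust growth).** Let $J$ be a real matrix with spectral radius above one. There is a vector $u\ne0$ such that $|J_k\cdots J_1u|\to\infty$ whenever all the $J_i$ are sufficiently close to $J$.

*Proof.* Split the space into the spectral subspaces for $|z|>1$ and $|z|\le1$. Choose norms in which $J$ expands the first by at least $\rho_1>1$ and the second by at most $\rho_2<\rho_1$. Nearby matrices preserve the cone in which the first component dominates, and they expand that component uniformly. ∎

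## C Proof of Existence and the Damping Threshold (Proposition 4.1, Theorem 5.2)

*Proof of Proposition 4.1.* (a) Let $\Phi(G)=\operatorname{Tr}(GG^\top+\epsilon I)^{1/2}$ for $p=4$, and $\Phi(G)=\frac12\log\det(GG^\top+\epsilon I)$ for $p=2$. Steady orbits are the nonzero critical points of the coercive function $\langle G,\mathcal H^{-1}G\rangle-\eta\Phi(G)$. Its Hessian at zero is $2\mathcal H^{-1}-\eta\epsilon^{-2/p}I$, which has a negative eigenvalue. So its minimizers are nonzero. The second claim follows from $\mathcal P_*\preceq\eta\epsilon^{-2/p}I$.

(b) Take $\mathcal H^{-1}=\frac12\mathcal P_*+t\,\mathrm{Proj}_{G_*^\perp}$ with $t>0$. For persistence, the equation $M(B(X))X-X=0$ has derivative $-(N+K)$ at $e$. This is invertible because $\ker N=\mathbb Re$ and $\kappa>0$. Apply the implicit function theorem.

(c) At $\beta=1$ the linearization is block triangular with an eigenvalue above one. Eigenvalues are continuous in $\beta$. ∎

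*Proof of Theorem 5.2.* Condition (3) says that $\gamma\tau<1$.

For $f\ge2$, pair the ages $i$ and $f-1-i$. Their weights differ by a factor of at most two, so $\tau\ge(f-1)/3\ge f/6$. Hence $\gamma f<6\le2(1+b)/h$. The same holds for $f=1$, since $\gamma<4$. Lemmas B.1 and B.2(a) give stability.

Now suppose $\gamma\tau>1$. For $\mathcal H=2\mathcal P_*^{-1}$ we have $M=I$, and $K$ has the eigenvalue $\gamma$. The determinant (9) exceeds one, so the orbit is unstable. This persists for the Hessian in Proposition 4.1(b) with small $t$. If the nonzero singular values are equal, then $Me=e$ and $Ke=\gamma e$ for every Hessian with this orbit, and (9) applies directly. ∎

## D Proof of the Spike Threshold (Theorem 5.1)

We construct a function that increases along (4) on a region that reaches loss ratios of order $1/h$.

**Step 1. (Coordinates.)** For $s$ near $s_*$, let $\exp(\varphi(s)/2)$ be the top eigenvalue of $M(s)$, and let $e(s)$ be its unit eigenvector near $e$. The other eigenvalues are smaller in modulus by a fixed factor $\varrho<1$. Put $V(s)=B(e(s))$. First-order perturbation theory at $s_*$ gives
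$$D\varphi[\dot s]=-2\langle e,\mathcal C\dot s\rangle,\qquad DV=-\mathcal BN^+\mathcal C.$$
Since $V(s_*)=s_*=\mathcal Be/2$, we have $\mathcal Cs_*=q/2$ and $D\varphi[s_*]=-\kappa<0$.

By the flow-box theorem, there are smooth coordinates $(\ell,\zeta)$ centered at $s_*$ with $V=\partial_\ell$ and $\{\varphi=0\}=\{\ell=0\}$. In these coordinates,
$$\varphi=-\kappa\ell\,\big(1+O(|\ell|+|\zeta|)\big).$$
The vector field $V(s)-s$ has components
$$\big(-a\ell+\langle\alpha,\zeta\rangle,\ \ \ell\alpha'-A\zeta\big)+O(\ell^2+|\zeta|^2)$$
for some $a,\alpha,\alpha',A$. Using $d\ell=-D\varphi/\kappa$ at $s_*$, we find
$$a=1+\frac{\langle q,N^+q\rangle}\kappa=\frac\kappa2(f_*-1).$$

Let $\pi$ be the projection onto $\ker d\ell$ along $s_*$. Then $A-I$ represents $\pi\mathcal BN^+\mathcal C$ on $\ker d\ell$. Its nonzero eigenvalues are eigenvalues of
$$N^+\mathcal C\pi\mathcal B=N^+(K-qq^\top/\kappa).$$
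Both factors are positive semidefinite, so all eigenvalues of $A$ are real and at least one. Fix $\Pi\succ0$ with $A^\top\Pi+\Pi A=I$.

**Step 2. (Energy.)** For $s$ in the chart and $\langle X,e(s)\rangle>0$, define
$$r=|X|^2,\qquad \xi=\tan\angle(X,e(s)),\qquad d=h(r-1),\qquad v=h\log r,$$
$$E=-f\int_0^\ell\varphi(\ell_1,\zeta)\,d\ell_1+h(r-1-\log r),\qquad Z=\langle\zeta,\Pi\zeta\rangle+\xi^2,$$
$$Q=d^2+\xi^2+h\,(r\ell^2+\ell^2+|\zeta|^2+v^2).$$
We work on $\Omega=\{E+Z\le\rho\}$ with $h\le\rho$. Constants do not depend on $h$ or $\rho$. The notation $o(\cdot)$ refers to $\rho\to0$ and is uniform in $h$.

We have $\ell^2=O(E)$. With $y=r-1-\log r$, the elementary bound $(r-1)^2+\log^2r=O(y+y^2)$ gives
$$d^2+v^2=O(hE+E^2)=o(E).\tag{10}$$
In particular, $hr=o(1)$ and $Q=O(E+Z)$. Also $\tau=\tau_0+o(1)$, where $\tau_0=(f-1)/2$.

**Step 3. (One window.)** Let $\Delta$ denote the change under (4). For $j\le f$,
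$$|M(s)^jX|^2=r\exp(j\varphi)\big(1+O(\xi^2)\big),\qquad B(M(s)^jX)=r\exp(j\varphi)\big(V(s)+O(\xi)\big).$$
Since $\sum_jw_j\exp(j\varphi)=1+(f-\tau)\varphi+O(\ell^2)$,
$$\Delta s=\big[d+(f-\tau)hr\varphi\big]V+h(V-s)+O(hr\ell^2+hr\xi).\tag{11}$$
Thus $|\Delta s|=O(|d|)+o(\sqrt Q)$. We also have $hr\xi\le|d|\xi+h\xi$. Taylor's formula in the chart gives
$$\begin{aligned}
\Delta\ell&=d+(f-\tau)hr\varphi+h(-a\ell+\langle\alpha,\zeta\rangle)+O(Q+h\xi),\\
\Delta\zeta&=h(\ell\alpha'-A\zeta)+O(Q+h\xi),\\
\Delta\log r&=f\varphi+O(\xi^2),\\
\xi'&\le\varrho\xi+O(|\Delta s|).
\end{aligned}\tag{12}$$

A remainder $O(Q+h\xi)$ multiplied by $\ell$, $\zeta$ or $v$ is $o(Q)$. For example, $h\xi|\ell|\le\sqrt h\,Q$. Moreover, $\Delta\ell=d+o(\sqrt Q)$, while $\Delta\zeta$, $\Delta d$ and $\Delta v$ are $o(\sqrt Q)$.

The first term of $E$ has $\zeta$-gradient $O(\ell^2)$ and Hessian $\operatorname{diag}(f\kappa,0)+o(1)$. It therefore changes by $-f\varphi\,\Delta\ell+\frac{f\kappa}2d^2+o(Q)$. The second term changes by $f\varphi d+\frac{f^2\kappa^2}2hr\ell^2+o(Q)$. The terms $f\varphi d$ cancel, which leaves
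$$\frac{\Delta E}{f\kappa}=\frac12d^2+\Big(\tau_0-\frac f2\Big)\kappa\,hr\ell^2-a\,h\ell^2+h\ell\langle\alpha,\zeta\rangle+o(Q).\tag{13}$$

The product rule and (12) also give
$$\begin{aligned}
\text{(i)}&& \Delta(\ell d)&=d^2-f\kappa\,hr\ell^2+o(Q),\\
\text{(ii)}&& \Delta(\ell^3/3)&=hr\ell^2-h\ell^2+o(Q),\\
\text{(iii)}&& \Delta(\ell v^2)&=-hv^2+o(Q),\\
\text{(iv)}&& \Delta(v\zeta)&=-f\kappa\,h\ell\zeta+hv(\ell\alpha'-A\zeta)+o(Q),\\
\text{(v)}&& \Delta Z&\le-h|\zeta|^2-c_0\xi^2+2h\ell\langle\Pi\alpha',\zeta\rangle+C_0d^2+o(Q),
\end{aligned}$$
with constants $c_0,C_0>0$. In (iii) the main term is $v^2d=hrv^2-hv^2$, and $hrv^2\le hd^2$ because $r\log^2r\le(r-1)^2$.

**Step 4. (A monotone function.)** Put $\chi=\kappa\tau_0-a=\frac\kappa2(f-f_*)\ne0$. Start with the function $\operatorname{sgn}(\chi)E/(f\kappa)-\delta Z$. By (13) and (v), its increment is at least
$$c_1d^2+c_2hr\ell^2+c_3h\ell^2+\delta(h|\zeta|^2+c_0\xi^2)+h\ell\langle\alpha'',\zeta\rangle+o(Q),$$
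for a fixed vector $\alpha''$ and constants satisfying
$$f\kappa c_1+c_2+c_3=|\chi|-\delta f\kappa C_0.$$
Fix $\delta>0$ so small that this number is positive. We make three corrections.

1. By (i) and (ii), adding multiples of $\ell d$ and $\ell^3$ changes $(c_1,c_2,c_3)$ to any triple with the same value of $f\kappa c_1+c_2+c_3$. Make all three positive.
2. By (iv), adding $v\langle\alpha'',\zeta\rangle/(f\kappa)$ cancels the cross term. It introduces an error $O\big(h|v|(|\ell|+|\zeta|)\big)$.
3. By (iii) and Young's inequality, subtracting a large multiple of $\ell v^2$ absorbs that error and leaves a positive multiple of $hv^2$.

By (10), every added function is $o(E+Z)$. For a small $\rho$, now fixed, we obtain a function $\mathcal E$ and a constant $c_4>0$ with
$$\mathcal E=\operatorname{sgn}(\chi)\frac E{f\kappa}-\delta Z+o(E+Z),\qquad \Delta\mathcal E\ge c_4Q\ \text{ on }\Omega.\tag{14}$$
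One window takes $\Omega$ into $\{E+Z\le C\rho\}$, where the first relation still holds.

Since $\mathcal E$ is bounded on $\Omega$, a trajectory that stays in $\Omega$ has $\sum Q<\infty$. It therefore converges to $(e,s_*)$.

For a small $\omega>0$, take
$$\mathcal N=\{|\ell|,\,|\zeta|,\,\xi<\omega^2,\ \ \tfrac12<r<2\},$$
and choose $\beta_0$ so that $h\le\omega^2$. Then $E+Z=O(\omega^2)$ on $\mathcal N$.

**Step 5. (Short periods.)** If $\chi<0$, then $-\mathcal E$ is nonincreasing and comparable to $E+Z$. For small $\omega$, trajectories from $\mathcal N$ stay in $\Omega$ and converge. They satisfy $h(r-1-\log r)\le E=O(D^2)$, so $r=O(1+D^2/h)$. The loss grows by at most a bounded factor within a window. This proves (i).

**Step 6. (Almost every trajectory leaves $\Omega$.)** Let $\chi>0$ and fix $h$. Near the fixed point, $\mathcal E$ is smooth and vanishes to second order, and $Q$ dominates a multiple of the squared distance. Let $\mathcal E_2$ be the quadratic part of $\mathcal E$, and let $J$ be the Jacobian of (4). By (14),
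$$\mathcal E_2(Jx)-\mathcal E_2(x)\ge c|x|^2$$
for some $c>0$. The form $\mathcal E_2$ takes positive values, and from such a point it grows geometrically under $J$. Hence $J$ has spectral radius above one.

The difference of two trajectories that stay in a small ball evolves by matrices close to $J$. By Lemma B.3, the initial states of such trajectories meet each line in a certain direction at most once. By Fubini's theorem they form a null set.

The map (4) is real analytic on the connected set $\{L,R\succ-\epsilon I\}$. Its Jacobian determinant is nonzero at $X=0$ when $L$ and $R$ are large. So preimages of null sets are null. Almost no trajectory converges to the fixed point, and almost every trajectory therefore leaves $\Omega$ after each visit to $\mathcal N$.

At the first exit, $E+Z>\rho$ and $\mathcal E\ge-O(\omega^2)$. By (14), for small $\omega$,
$$E\ge c_5\rho\quad\text{at the exit},\tag{15}$$
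where $c_5>0$ does not depend on $\omega$ or $h$.

**Step 7. (The exit forces a spike.)** Suppose that $hr\le\omega^2$ at every refresh from the visit up to and including the exit. Then $|\Delta s|=O(\omega^2)$, so $\xi=O(\omega^2)$ by (12). Equation (11) gives $\Delta\ell=h(r-1)+o(hr+h)$. Hence
$$-2h\le\Delta\ell\le2hr-\tfrac34h,\qquad \Delta\log r=-k\ell+O(\omega^4),$$
where $k$ may vary within $[f\kappa/2,\,2f\kappa]$. We bound three kinds of runs of consecutive refreshes.

- *Runs with $\ell\ge\omega$.* Here $r$ shrinks by a factor $\exp(-c\omega)$ per window. The total increase of $\ell$ is $O(\omega^2/\omega)$. So $\ell\le C\omega$ throughout.
- *Runs with $r\le1/8$.* Such a run starts with $\log r\ge-C$. After $j$ windows, $\ell\le C\omega-jh/2$, so $\Delta\log r\ge cjh-C\omega$. Summing gives $\log r\ge-C-C\omega^2/h$. Since also $v\le hr$, we have $|v|=O(\omega^2)$ throughout.
- *Runs with $\ell\le-\omega$.* Here $v$ rises by at least $ch\omega$ per window, so the run lasts $O(\omega/h)$ windows. As $\ell$ falls by at most $2h$ per window, $\ell\ge-C\omega$ throughout.

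It follows that $E=O(\ell^2)+hr-h-v=O(\omega^2)$ at the exit. For small $\omega$ this contradicts (15). At some refresh, therefore,
$$r>\frac{\omega^2}h\ge\frac{\omega^2}{f(1-\beta)}.$$
This proves (ii).

**Step 8. (The bounds (2).)** Because $\mathcal P_*G_*=2\mathcal H^{-1}G_*$, the number $\kappa$ is $8/p$ times a weighted mean of the $\theta_i$. This gives the lower bound, and the upper bound on $2/\kappa$.

Next write $q=\frac8pe-\frac4p(I+M)x$, where
$$x=\frac{\mathcal H^{-1/2}\sum_i(1-\theta_i)\sigma_iu_iv_i^\top}{|\mathcal H^{-1/2}G_*|}.$$
Then $|(I+M)x|^2\le2\langle x,(I+M)x\rangle\le4(1-\theta_{\min})^2$. Since $N^+e=0$,
$$\frac{\langle q,N^+q\rangle}{\kappa^2}\le\frac{(1-\theta_{\min})^2}{g\,\theta_{\min}^2}=\frac1g\Big(\frac\epsilon{\sigma_{\min}^2}\Big)^2.\qquad∎$$

## E Proof of the Limit of Eigenvalue Control (Theorem 5.3)

With $c_i$ as in Lemma B.1, we have $\mathcal HW=HWH$ for $H=\sqrt{2/\eta}\,\operatorname{diag}(c_1^{-1},c_2^{-1})$. Put $Y_t=(-1)^tG_t$. Symmetry is preserved, and
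$$Y_{t+1}+Y_t=\eta HP_tY_tP_tH.$$

Suppose the trajectory stays in a small neighborhood of the orbit. Let $o(1)$ denote terms that vanish as the neighborhood shrinks. For $Y,Y'\succ0$, the positive definite solution $P$ of $PYP=Y'$ is unique and continuous in $(Y,Y')$. Hence $P_t=\operatorname{diag}(c_1,c_2)+o(1)$.

Let $\hat L$ be the last refreshed statistic. Since $P=P_t$ commutes with it,
$$P_{12}=\hat L_{12}\,\frac{P_{11}-P_{22}}{\hat L_{11}-\hat L_{22}}.$$
We also have the exact identities
$$(PYP)_{12}=(P_{11}P_{22}+P_{12}^2)Y_{12}+P_{12}(P_{11}Y_{11}+P_{22}Y_{22}),\qquad (Y^2)_{12}=Y_{12}\operatorname{Tr}Y.$$
So $x=Y_{12}$ and $y=L_{12}/(\sigma_1+\sigma_2)$ obey
$$x_{t+1}=(1+o(1))x_t-(k+o(1))\hat y,\qquad y_t=\beta y_{t-1}+(1-\beta)(1+o(1))x_t,$$
where $\hat y$ is the value at the last refresh. By (6),
$$k=\frac{2k^+_{12}}{\eta c_1c_2}\ge\frac8p\theta_2>\frac1\tau.$$

Whatever $(P_t)$ is, each window thus acts on $(x,y)$ by a matrix close to the loop (5) with $(M,K)=(1,k)$. By (9) that loop has spectral radius above one. Lemma B.3 gives a direction in which every nonzero initial $(x,y)$ grows without bound. This contradicts the assumption that the trajectory stays in the neighborhood.

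Finally, $k_{12}^->0$, so $K\succ0$. Lemma B.2(a) shows that fresh Shampoo with $\beta\ge1/2$ is stable at this orbit. ∎

## F Proof of the Noise Theorem (Theorem 5.4)

**Step 1. (Steady state.)** For symmetric $P$, let $\mathcal A(P)$ be the operator $Y\mapsto\mathcal H^{1/2}(P\,\mathcal H^{1/2}Y)$. Put $P=\eta(L+\epsilon I)^{-1/2}$ and $A=\mathcal A(P)$. The second moment of $\mathcal H^{-1/2}G$ is $\Gamma=\Sigma+\varsigma I$. One step gives
$$\Gamma\mapsto(I-A)\Gamma(I-A)+2\varsigma A,\qquad \mathbb E[GG^\top]=\mathcal A^*(\Gamma).$$
A fixed point requires $A\prec2I$, and then $\Gamma=2\varsigma(2I-A)^{-1}$. The equation $L=\mathcal A^*(\Gamma)$ says that $P$ is a critical point of
$$\eta^2\operatorname{Tr}P^{-1}+\epsilon\operatorname{Tr}P-2\varsigma\log\det\big(2I-\mathcal A(P)\big).$$
This function is strictly convex on a bounded convex domain and tends to infinity at the boundary. So the steady state exists and is unique.

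Let $a_i\in(0,2)$ be the eigenvalues of $A$. In the same eigenbasis, $\Sigma_i=\varsigma a_i/(2-a_i)$ and $\Gamma_i=2\Sigma_i/a_i$.

**Step 2. (Linearization.)** On symmetric operators $Y$, define the commuting maps
$$MY=(I-A)Y(I-A),\qquad \mathcal DY=\Sigma Y+Y\Sigma,\qquad \bar KY=\tfrac\theta2AYA.$$
Let $\mathcal J=-DP(L)\succ0$. One step linearizes to $\dot\Gamma\mapsto M\dot\Gamma-\mathcal D\mathcal A\mathcal J\dot L$. With $x=\mathcal D^{-1/2}\dot\Gamma$, we obtain the loop (5) with
$$K=\mathcal D^{1/2}\mathcal A\mathcal J\mathcal A^*\mathcal D^{1/2}\succeq0.$$

Take a symmetric $U$ and put $Y=\mathcal A(U)$. Differentiating $L+\epsilon I=\eta^2P^{-2}$ and using $L+\epsilon I\succeq L/\theta$ gives
$$\langle U,\mathcal J^{-1}U\rangle=2\operatorname{Tr}\big(UP^{-1}U(L+\epsilon I)\big)\ge\frac2\theta\operatorname{Tr}(YA^{-1}Y\Gamma)=\frac2\theta\sum_{i,j}Y_{ij}^2\,\frac{\Sigma_i+\Sigma_j}{a_ia_j}.$$
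The right side is $\langle Y,\mathcal D\bar K^{-1}Y\rangle$. Hence $\|\bar K^{-1/2}\mathcal D^{1/2}\mathcal A\mathcal J^{1/2}\|_2\le1$, which means $K\preceq\bar K$.

**Step 3. (Parts (a) and (c).)** The joint eigenvalues of $M$ and $\bar K$ are $\mu=(1-a_i)(1-a_j)$ and $k=\theta a_ia_j/2$. They satisfy
$$\theta(1+\mu)-k=\tfrac\theta2(2-a_i)(2-a_j)\ge0,\qquad \frac k{1-\mu}=\frac\theta{2(a_i^{-1}+a_j^{-1}-1)}\le\frac{\theta\,\mathsf{snr}}2.$$
Lemma B.2(b) gives the first claim in (a). Lemma B.2(a) with $\gamma=2\theta$ gives the second, as in Appendix C.

For a scalar parameter, $K=\bar K$ and $\mu=\big(\frac{\mathsf{snr}-1}{\mathsf{snr}+1}\big)^2$. If $\mathsf{snr}\ge1$, then $k\ge2\theta\mu$. Also $S-\bar S\ge\tau\mu^{f-1}$. The determinant (9) is therefore at least $\mu^f(b+2h\theta\tau)$, which proves (c).

**Step 4. (Part (b).)** Let $\varsigma,\epsilon\to0$. Put $\Lambda=|\mathcal D^{1/2}A|^2=2\sum_ia_i^2\Sigma_i$ and $u=\mathcal D^{1/2}A/\sqrt\Lambda$.

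The matrix $P$ stays bounded, so $\operatorname{Tr}P(L+\epsilon I)=\eta^2\operatorname{Tr}P^{-1}$ stays away from zero. From $\operatorname{Tr}PL=2\sum_i\Sigma_i$ and $(2-a_i)\Sigma_i=\varsigma a_i$, we get $\Lambda=4\operatorname{Tr}PL-O(\varsigma)$. Using Cauchy–Schwarz for the second estimate,
$$\langle u,(I-M)u\rangle=\frac{2\varsigma\sum_ia_i^4}\Lambda\to0,\qquad \langle u,Ku\rangle\ge\frac\Lambda{\langle P,\mathcal J^{-1}P\rangle}=\frac\Lambda{2\operatorname{Tr}P(L+\epsilon I)}\to2.$$

Since $M\preceq I$ and $K\preceq2I$, every limit point of $(M,K,u)$ has $Mu=u$ and $Ku=2u$. The lag increases with $f$ and $\beta$, so $\tau\ge4/7$. By (9), every limiting loop has spectral radius above one. Continuity of the spectral radius completes the proof. ∎

## G Proofs for the Sampled Update (Theorems 6.1 and 6.2)

*Proof of Theorem 6.1.* We have $\tau=0$ and $\gamma<8/p$. The assumption on $b$ gives $\gamma fh<2(1+b)$, so Lemma B.2(a) applies. In the noisy model, use $\gamma=2\theta<2$ and Appendix F. For the last claim, Steps 1–5 of Appendix D apply with $\tau_0=0$, for which $\chi=-a<0$. ∎

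*Proof of Theorem 6.2.* For a scalar quadratic, the linearization is
$$x_{t+1}=x_t-\gamma\sum_j\omega_jx_{t_0-j},$$
where $t_0$ is the last refresh. As the curvature varies, $\gamma$ takes every value in $(0,8/p)$.

Between refreshes, $x_t$ is affine in $t$. The values $\bar x_k=x_{kf}$ therefore satisfy
$$\bar x_{k+1}=\bar x_k-\gamma f\sum_ic_i\bar x_{k-i}.$$
Here the $c_i$ are the probability weights obtained from the $\omega_j$ by linear interpolation, so $f\sum_iic_i=\sum_jj\omega_j$.

Put $n_0=2f/p$ and
$$F(w)=\frac{n_0\,w\sum_ic_iw^i}{1-w},\qquad |w|<1.$$
If $F(w)=-2/(p\gamma)$, then $\bar x_k=w^{-k}$ is an exponentially growing solution. So $F$ omits $(-\infty,-1/4)$. By the open mapping theorem it omits $-1/4$ as well.

We now use the classical coefficient bound for such functions (Rogosinski, 1943), whose proof is short. We can write $1+4F=\phi^2$ with $\operatorname{Re}\phi>0$ and $\phi(0)=1$. By Carathéodory's lemma, the other Taylor coefficients of $\phi$ have modulus at most two. The $k$-th coefficient of $F$ is thus at most $k$, which says
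$$n_0\sum_{i<k}c_i\le k.$$
Consequently,
$$\sum_iic_i=\sum_{k\ge1}\Big(1-\sum_{i<k}c_i\Big)\ge\sum_{k\ge1}\Big(1-\frac k{n_0}\Big)_+\ge\frac{n_0-1}2.$$
The last step is the trapezoid bound for a convex function. Multiplying by $f$ gives the theorem. ∎
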